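# The Exact Cost of Depth in Learning the First Layer of a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Sedghi and Anandkumar showed that the cross-moment of the label and the input score reveals the first layer of a network of any depth, provided that an expected Jacobian has full rank. We determine what depth costs in tanh networks whose upper layers are Gaussian and polynomially wide. The smallest singular value of the expected Jacobian has order $\sqrt{\lambda_d}$, for an explicit function $\lambda_d$ of the depth $d$. The moment therefore yields the span of the first layer from a number of samples proportional to $1/\lambda_d$. No statistical query algorithm has a better dependence on depth, even if it is given all the upper layers. The cost is linear in $d$ at the critical weight scale, and exponential with an explicit base at every other scale. Above the critical scale the barrier is purely computational.

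**Keywords:** Deep random networks, method of moments, Stein's lemma, statistical queries.

## 1 Introduction

Let a feedforward network with first weight matrix $A_1\in\mathbb R^{k\times n_x}$ generate a label $y$ from an input $x$ with density $p$. Sedghi and Anandkumar (2014) used Stein's lemma to obtain

$$M:=\mathbb E[y\,\nabla\log p(x)^\top]=-BA_1,$$

where $B$ is the expected Jacobian of the output with respect to $A_1x$. If $B$ has full column rank (their Assumption B.2), then $M$ gives the row span of $A_1$. A sparse $A_1$ can then be extracted from its span by linear programming.

Depth appears nowhere in this guarantee, because it is hidden in $B$. When $M$ is estimated from samples, however, the size of $B$ matters as well as its rank. We ask how small $B$ becomes in a typical deep network, and whether another statistic can reach through more layers. For random tanh networks we answer both questions, up to factors that do not depend on the depth.

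### 1.1 Summary of Results

Let $\sigma=\tanh$, let $g$ be standard normal, and let the upper weights have variance $\beta^2$ divided by the fan-in. Define

$$V(Q)=\mathbb E\,\sigma(\beta\sqrt Q g)^2,\qquad a(Q)=\beta\,\mathbb E\,\sigma'(\beta\sqrt Qg),$$

$$q_1=\mathbb E\,\sigma(g)^2,\qquad q_{l+1}=V(q_l),\qquad \lambda_l=\prod_{j<l}a(q_j)^2 .$$

For $\beta>1$, the map $V$ has a unique positive fixed point $q_*$. We put $\gamma=a(q_*)^2$, which is less than 1 and tends to $2/\pi$ as $\beta\to\infty$. Then

$$\lambda_d\asymp\begin{cases}\beta^{2d},&\beta<1,\\ 1/d,&\beta=1,\\ \gamma^{d},&\beta>1.\end{cases}\tag{1}$$

We first show that in a deep network Assumption B.2 holds with high probability, with $s_{\min}(B)^2$ of order $\lambda_d$ (Theorem 1). Hence $O(kn_x/(\lambda_d\varepsilon^2))$ samples give the span of $A_1$ to accuracy $\varepsilon$, with no knowledge of the upper layers (Theorem 2).

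We then prove a matching lower bound (Theorem 3). To find even one direction correlated with that span, a statistical query algorithm needs exponentially many queries or tolerance $O(\sqrt{k\lambda_d})$. This tolerance is the accuracy of $\Omega(1/(k\lambda_d))$ samples. The bound holds even when the algorithm knows every upper weight. Thus, for $\beta>1$, the depth that such methods reach with a budget of $n$ samples is

$$\frac{\log n\pm O(\log n_x)}{\log(1/\gamma)},$$

and the first-order moment already reaches it.

Finally, for $\beta>1$ an exhaustive search solves the task of Theorem 3 from a number of samples linear in $d$ (Theorem 4).

The main difficulty is that the width $w$ is only polynomial. For $\beta>1$, the network deviates from its infinite-width limit by about $w^{-1/2}$, which can be exponentially larger than $\lambda_d$. We therefore compare the finite network with itself on different inputs, so that these deviations cancel.

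### 1.2 Related Work

The closest lower bounds are due to Das, Gollapudi, Kumar and Panigrahy (2019), for sign activations, and Agarwal, Awasthi and Kale (2021), for a broad class of normalized activations. They show that predicting an unknown random network by statistical queries costs $e^{\Omega(d)}$. The idea of deriving hardness from the decorrelation of two inputs comes from this work. Our bound identifies the dependence on $d$ up to a constant, is attained by an algorithm, and survives revealing the upper layers. It needs a larger polynomial width than that of Das et al.

The infinite-width recursions and their phases are due to Poole et al. (2016) and Schoenholz et al. (2017). The quantity $1/\log(1/\gamma)$ is the correlation depth scale of the latter paper, where it was linked experimentally to trainability. Products such as $\lambda_d$ also appear in linearizations of random networks of fixed depth (Cui, Krzakala and Zdeborová, 2023).

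On the algorithmic side, Daniely, Srebro and Vardi (2023) approximate random networks by polynomials, and Jayaram, Woodruff and Zhang (2020) recover the span of the first layer from chosen inputs. The counting step in our lower bound is the pairwise correlation argument of Feldman et al. (2017).

## 2 Moments of a Random Deep Network

### 2.1 The network

Let $x\sim\mathcal N(0,I_{n_x})$, so that the score is $-x$. For $d\ge3$, set

$$z=A_1x,\qquad h_1=\sigma(z),\qquad h_{l+1}=\sigma(\beta W_{l+1}v_l),\qquad v_l=h_l/\sqrt{w_l}.$$

The widths are $w_1=k$, $w_2=\dots=w_{d-1}=w$ and $w_d=2k$. The matrices $W=(W_2,\dots,W_d)$ have independent standard normal entries and are independent of $A_1$. Given $x$, the label $y\in\{\pm1\}^{2k}$ has independent coordinates and mean $h_d$. This is multilabel classification with a sigmoid output.

**Assumptions**

- **D.1 First layer:** $A_1$ is the row normalization of a Bernoulli($\theta$)-Gaussian matrix, and $\theta n_x\ge C_0k$ for a large constant $C_0$.
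- **D.2 Width:** $w\ge(dk)^7$.
- **D.3 Depth:** $\lambda_d\ge e^{-k}$.

Assumption D.1 allows every sparsity considered by Sedghi and Anandkumar once $n_x\ge C_0k^2$. We have not optimized the exponent in D.2. Assumption D.3 permits depth linear in $k$, and exponential in $k$ when $\beta=1$.

Throughout, $\beta>0$ is fixed, constants $c,C$ depend only on $\beta$, and $k$ is sufficiently large. The *overlap* of two subspaces with orthogonal projections $P,P'$ is $\|PP'\|$.

### 2.2 Propagation of one input

For $Q_1\in(0,1]$, write $\bar Q_l=V^{\circ(l-1)}(Q_1)$. Let $b(Q)=Qa(Q)^2/V(Q)$. By Stein's lemma, $b(Q)$ is the fraction of the variance of $\sigma(\beta\sqrt Qg)$ that is linear in $g$. In particular $b(Q)<1$.

**Proposition 1.**

(a) $0\le V'\le a^2$, and $|\log V(Q)-\log V(\tilde Q)|\le|\log Q-\log\tilde Q|$.

(b) Equation (1) holds, and $\lambda_l\asymp q_l$ if $\beta\le1$.

(c) Fix $\varepsilon_0>0$. Uniformly for $Q_1\in[\varepsilon_0,1]$ and $l\le d$,
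$$\prod_{j=l}^{d-1}a(\bar Q_j)^2=\frac{\lambda_d}{\lambda_l}\,e^{O(|Q_1-q_1|)}.$$

*Proof.* Put $t=\beta\sqrt Qg$. As $|t|$ grows, $t\sigma(t)$ increases and $\sigma'(t)$ decreases. Chebyshev's association inequality gives

$$0\le V'(Q)=\mathbb E[t\sigma(t)\sigma'(t)]/Q\le\mathbb E[t\sigma(t)]\,\mathbb E[\sigma'(t)]/Q=a(Q)^2 .$$

Also, $V(Q)/Q$ decreases strictly from $\beta^2$, because $\sigma(t)/t$ decreases in $|t|$. This proves (a).

Let $\beta>1$. The iterates of $V$ converge to $q_*$ uniformly on $[\varepsilon_0,1]$, and $V'(q_*)\le\gamma=b(q_*)<1$. So for some $\gamma_1<1$ we have $|q_j-q_*|\le C\gamma_1^j$ and $|\bar Q_j-q_j|\le C\gamma_1^j|Q_1-q_1|$. Since $\log a$ is Lipschitz, (b) and (c) follow.

Let $\beta\le1$. The expansion $V(Q)=\beta^2Q-2\beta^4Q^2+O(Q^3)$ gives $q_l\asymp\beta^{2l}$ for $\beta<1$ and $q_l\asymp1/l$ for $\beta=1$. In both cases $\sum_lq_l^2<\infty$. The function $b$ is smooth on $[0,1]$, and $1-b(Q)=O(Q^2)$ because $|\sigma(t)-t|\le|t|^3/3$. By (a), $|\log(\bar Q_j/q_j)|\le C|Q_1-q_1|$. Both claims now follow from

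$$\prod_{j=l}^{d-1}a(\bar Q_j)^2=\frac{\bar Q_d}{\bar Q_l}\prod_{j=l}^{d-1}b(\bar Q_j).\qquad\square$$

In every phase, $c\lambda_d\le\lambda_l\le C$ for $l\le d$, and $\lambda_{l+1}\asymp\lambda_l$. Moreover $d\le C/\lambda_d\le Ce^k$.

### 2.3 Propagation of two inputs

The *state* of a pair $z,z'$ at layer $l$ is the Gram matrix $S_l$ of $v_l(z)$ and $v_l(z')$. We write a state as $S=(Q,Q',R)$, where $R$ is the off-diagonal entry, and put $\rho=R/\sqrt{QQ'}$. Distances between states are in the maximum norm.

For $l\le d-1$, the states have the law of the Markov chain $S_{l+1}=\Phi_l(S_l)$, where

$$\Phi_l(S)=\frac1w\sum_{i=1}^w\sigma(\beta S^{1/2}g_{li})\,\sigma(\beta S^{1/2}g_{li})^\top$$

and the $g_{li}$ are independent $\mathcal N(0,I_2)$ vectors. The mean map is $\Phi(S)=(V(Q),V(Q'),\kappa(S))$.

By Gaussian integration by parts, $\kappa$ has bounded derivatives of every order. It is odd in $R$, and $\partial_R\kappa=a(Q)a(Q')$ at $R=0$. Hence

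$$\psi(S):=\kappa(S)-a(Q)a(Q')R\quad\text{is odd in }R,\text{ with}\quad|\nabla\psi|\le CR^2.\tag{2}$$

An odd function has only odd Hermite coefficients. Mehler's formula and Cauchy–Schwarz therefore give

$$|\rho(\Phi(S))|\le\bar b|\rho|+(1-\bar b)|\rho|^3\le|\rho|,\qquad\bar b=\sqrt{b(Q)b(Q')}.\tag{3}$$

We work on the compact convex set $\mathcal D=\{S:Q,Q'\in[\varepsilon_0,1],\ |\rho|\le1-\varepsilon_0\}$. The constant $\varepsilon_0$ is less than $q_1/2$, less than $q_*$ if $\beta>1$, and small enough for the next statement.

**Proposition 2.** If $(z,z')$ is a centered Gaussian vector with covariance between $I/2$ and $2I$, then $\mathbb P(S_1\notin\mathcal D)\le e^{-100k}$.

*Proof.* The density of $(z,z')$ is at most $4^k$ times that of $\mathcal N(0,2I_{2k})$, so we work under the latter law.

If $S_1\notin\mathcal D$, its least eigenvalue is at most $\varepsilon_0$. Then some $t$ in a fixed $(\sqrt{\varepsilon_0}/2)$-net of the unit circle satisfies $\frac1k\sum_iX_i^2\le4\varepsilon_0$, where $X_i=t_1\sigma(z_i)+t_2\sigma(z_i')$. For each $t$, this has probability at most $(e^4\,\mathbb Ee^{-X_1^2/\varepsilon_0})^k$.

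Since $X_1$ has no atom at zero, the last expectation tends to zero with $\varepsilon_0$. The convergence is uniform in $t$ by Dini's theorem. Choose $\varepsilon_0$ small and sum over the net. $\square$

The next proposition is the basis of both the upper and the lower bound. Its key feature is that the finite-width error in (b) is multiplied by $\lambda_l$. Put $\eta=(dk)^{-2}$.

**Proposition 3 (Coupling).** Start two chains at $S_1,\tilde S_1\in\mathcal D$, with $\tilde R_1=0$, and drive them by the same maps $\Phi_l$. With probability at least $1-e^{-100k}$, the following hold for all $l\le d-1$.

(a) Each chain satisfies $Q_l=\bar Q_le^{O(\eta)}$, $Q'_l=\bar Q'_le^{O(\eta)}$ and $|\rho_l|\le|\rho_1|+C\eta$.

(b) $|S_l-\tilde S_l|\le C\lambda_l\,(|S_1-\tilde S_1|+\eta)$.

*Proof.* Let $\delta=\eta/d$. By D.2, $\delta^2w\ge dk^3$. The events discarded below have total probability at most $Cd\delta^{-3}e^{-c\delta^2w}\le e^{-100k}$.

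(a) Condition on $S_l$, and divide the three entries of $S_{l+1}$ by $V(Q_l)$, $V(Q_l')$ and their geometric mean, respectively. Each quotient is an average of $w$ independent variables of bounded subexponential norm, because $|\sigma(t)|\le|t|$ and $V(Q)\ge V(1)Q$. By Bernstein's inequality, each is within $\delta$ of its mean. Thus

$$\log Q_{l+1}=\log V(Q_l)+O(\delta),\qquad\rho_{l+1}=\rho(\Phi(S_l))+O(\delta),$$

and likewise for $Q'$. By Proposition 1(a) and (3), these errors at most add up over the layers.

(b) Suppose first that $\beta\le1$. By (a) and Proposition 1, all diagonal entries are $O(\lambda_l)$. The logarithms of corresponding diagonal entries differ by $O(|S_1-\tilde S_1|+\eta)$. Both correlations are $O(|R_1|+\eta)$, and $|R_1|\le|S_1-\tilde S_1|$. This proves (b).

Now suppose that $\beta>1$. On $\mathcal D$, each summand of $\Phi_l$ and its first two derivatives are bounded by $C(1+|g_{li}|^2)$. Apply Bernstein's inequality on a $c\delta$-net of $\mathcal D$, and also to $\frac1w\sum_i|g_{li}|^2$. This gives

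$$\sup_{\mathcal D}|\Phi_l-\Phi|\le\delta,\qquad\sup_{\mathcal D}\|D\Phi_l-D\Phi\|\le\delta\qquad\text{for all }l.$$

By (3) and $V(\varepsilon_0)>\varepsilon_0$, the map $\Phi$ sends $\mathcal D$ into its interior. So every $\Phi_l$ preserves $\mathcal D$. Also by (3), the iterates of $\Phi$ converge uniformly on $\mathcal D$ to $S_*=(q_*,q_*,0)$. At this point

$$D\Phi(S_*)=\operatorname{Diag}(V'(q_*),V'(q_*),\gamma),$$

which has norm exactly $\gamma$ by Proposition 1(a).

Fix $\gamma_1\in(\gamma,1)$ and a ball around $S_*$ on which $\|D\Phi\|\le\gamma_1$. Both chains enter this ball within a constant number $l_0$ of steps, and each of these steps is $C$-Lipschitz. From then on, the larger of their distances $r_l$ from $S_*$ obeys $r_{l+1}\le\gamma_1r_l+\delta$. Hence $\sum_{l\ge l_0}r_l\le C$.

Each step $l\ge l_0$ multiplies the distance between the chains by at most $\gamma+Cr_l+\delta$. Since $d\delta\le1$, the product of all factors up to layer $l$ is at most $C\gamma^l\le C\lambda_l$. $\square$

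We will use the following consequence. Let $S_1\in\mathcal D$, and let $\phi$ be bounded by a constant and odd in $R$. Suppose that $|\nabla\phi|\le L$ on the convex set of states with

$$|Q-\bar Q_l|,\ |Q'-\bar Q_l'|\le C\eta,\qquad|R|\le C(\lambda_l|R_1|+\eta).$$

Then

$$|\mathbb E\,\phi(S_l)|\le CL\lambda_l(|R_1|+\eta)+Ce^{-100k}.\tag{4}$$

To see this, take $\tilde S_1=(Q_1,Q_1',0)$. Since $\sigma$ is odd, the law of $\tilde S_l$ is invariant under $R\mapsto-R$, so $\mathbb E\phi(\tilde S_l)=0$. On the event of Proposition 3, both chains lie in the convex set above, and (b) bounds their distance.

### 2.4 Results

Let $\Sigma=A_1A_1^\top$. By Stein's lemma, $B=\mathbb E_z[h_dz^\top]\Sigma^{-1}$.

**Theorem 1.** Assume D.2 and D.3. Fix $A_1$ with unit rows and $\|\Sigma-I\|\le1/8$. Then

$$\mathbb P_W\big(s_{\min}(B)^2\ge c\lambda_d\big)\ge1-C(\lambda_d^2+k^{-1/2}),\qquad\tfrac1k\,\mathbb E_W\|B\|_F^2\le C\lambda_d .$$

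*Proof.* Let $z,z'$ be independent $\mathcal N(0,\Sigma)$ vectors. For any vector-valued function $f$,

$$\|\mathbb E_z[f(z)z^\top]\|_F^2=\mathbb E_{z,z'}\big[\langle f(z),f(z')\rangle\langle z,z'\rangle\big].\tag{5}$$

By Gaussian concentration, in every fixed $L^p$ norm, $\langle z,z'\rangle$ is $O(\sqrt k)$, while $R_1$ and $Q_1-q_1$ are $O(k^{-1/2})$.

We will repeatedly insert (4) into (5). Pairs with $S_1\notin\mathcal D$, together with the last term of (4), contribute $O(\sqrt k\,e^{-50k})$. This is less than $\lambda_d\eta^2$, and we absorb it without further comment.

Taking $f=v_d$ and $\phi=\kappa$ at layer $d-1$ gives $\mathbb E_W\|\mathbb E_z[v_dz^\top]\|_F^2\le C\lambda_d$. This is the second claim.

For the first claim, weight each input by the gain that it is predicted to receive from the remaining layers:

$$\alpha_l(z)=\mathbf 1\{Q_1(z)\ge\varepsilon_0\}\prod_{j=l}^{d-1}a(\bar Q_j(z)),$$

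$$F_l=\mathbb E_z[\alpha_lv_lz^\top],\qquad\tilde F_l=\mathbb E_z[\alpha_{l+1}\,a(Q_l)\,v_lz^\top].$$

The functions $\alpha_l$ do not depend on $W$, and $\alpha_l^2\le C\lambda_d/\lambda_l$ by Proposition 1(c). We show that $s_{\min}(F_l)$ barely decreases from layer to layer.

*Step 1: the first layer.* Stein's lemma gives $\mathbb E[v_1z^\top]=\mathbb E[\sigma'(g)]\,\Sigma/\sqrt k$. By Proposition 1(c) and $\varepsilon_0<q_1/2$, we have $|\alpha_1-\sqrt{\lambda_d}|\le C\sqrt{\lambda_d}\,|Q_1-q_1|$ everywhere.

For a unit vector $t$, the Poincaré inequality gives $\mathbb E\langle t,v_1\rangle^2\le C/k$. By Hölder's inequality,

$$\|F_1-\sqrt{\lambda_d}\,\mathbb E[v_1z^\top]\|\le C\sqrt{\lambda_d}/k .$$

Therefore $s_{\min}(F_1)\ge c\sqrt{\lambda_d/k}$.

*Step 2: fluctuations of the norm.* Apply (5) and (4) with

$$\phi=(a(Q)-a(\bar Q_l))\,(a(Q')-a(\bar Q'_l))\,R,$$

for which $L=C\eta$. This gives

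$$\mathbb E\|\tilde F_l-F_l\|_F^2\le C\eta\lambda_d.\tag{6}$$

*Step 3: the nonlinear part of a layer.* For a standard Gaussian row $\omega$, the remainder $e(\omega,v)=\sigma(\beta\langle\omega,v\rangle)-a(|v|^2)\langle\omega,v\rangle$ satisfies

$$\mathbb E[\omega\,e(\omega,v)]=0,\qquad\mathbb E[e(\omega,v)\,e(\omega,v')]=\psi(S).$$

Consequently

$$F_{l+1}=W_{l+1}\tilde F_l/\sqrt{w_{l+1}}+Z_{l+1},\tag{7}$$

where $Z_{l+1}$ has rows $r(\omega_i)^\top/\sqrt{w_{l+1}}$. Here the $\omega_i$ are the rows of $W_{l+1}$, and $r(\omega)=\mathbb E_z[\alpha_{l+1}e(\omega,v_l)z]$.

Apply (5) and (4) with $\phi=\psi$. By (2) we may take $L=C(\lambda_l|R_1|+\eta)^2$, and so

$$\mathbb E\|Z_{l+1}\|_F^2=\mathbb E|r(\omega)|^2\le C\lambda_d(\lambda_l^2/k+\eta^2).\tag{8}$$

*Step 4: the wide layers.* Let $l\le d-2$ and condition on $W_2,\dots,W_l$. Choose $U$ with $k$ orthonormal columns whose span contains the columns of $\tilde F_l$, and put $\Gamma=W_{l+1}U/\sqrt w$.

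The singular values of this Gaussian matrix lie in $1\pm w^{-1/4}$, except with probability $e^{-c\sqrt w}$. Multiplying (7) by $\Gamma^\top$ gives

$$s_{\min}(F_{l+1})\ge(1-3w^{-1/4})\,s_{\min}(\tilde F_l)-\|\Gamma^\top Z_{l+1}\|.$$

The matrix $\Gamma^\top Z_{l+1}=\frac1w\sum_iU^\top\omega_i\,r(\omega_i)^\top$ is an average of independent centered terms. Split each term according to whether $|U^\top\omega_i|^2\le\sqrt w$, and center both parts. Bound the first part by its variance, and the second by Cauchy–Schwarz and the $\chi^2_k$ tail. With (8), this yields

$$\mathbb E\|\Gamma^\top Z_{l+1}\|_F\le2w^{-1/4}(\mathbb E|r(\omega)|^2)^{1/2}\le Cw^{-1/4}\sqrt{\lambda_d}.$$

Over all layers, the multiplicative factors have product at least $1/2$. The additive errors, including those in (6), have expected sum at most

$$Cd(\sqrt\eta+w^{-1/4})\sqrt{\lambda_d}\le C\sqrt{\lambda_d}/k.$$

By Markov's inequality, $s_{\min}(\tilde F_{d-1})\ge c\sqrt{\lambda_d/k}$ with probability at least $1-Ck^{-1/2}$.

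*Step 5: the output layer.* Choose $U$ for $\tilde F_{d-1}$ as above. The $2k\times k$ matrix $W_dU/\sqrt{2k}$ has least singular value at least $1/4$, except with probability $e^{-ck}$.

By (8), $\|Z_d\|$ is at most a small constant times $\sqrt{\lambda_d/k}$, except with probability $C(\lambda_d^2+k\eta^2)$. Equation (7) now gives $s_{\min}(F_d)\ge c\sqrt{\lambda_d/k}$.

Finally, $\|B\Sigma-\sqrt{2k}F_d\|\le C\sqrt k\,e^{-50k}$ by Proposition 2. $\square$

## 3 Learning the First Layer

Let $P$ be the orthogonal projection onto the row span of $A_1$. We need two standard facts about this matrix.

**Proposition 4.** Under D.1, each of the following holds with probability at least $1-e^{-c\theta n_x}$.

(a) The $2k$ rows of two independent copies of $A_1$ have Gram matrix within $1/8$ of $I$ in operator norm.

(b) The row span of $A_1$ has overlap less than $1/4$ with a given $k$-dimensional subspace.

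*Proof.* Let $X$ be the unnormalized $2k\times n_x$ matrix, and let $u$ be a unit vector. Given its support, a column $X_j$ makes $\langle u,X_j\rangle$ Gaussian with variance at most 1. This variance has mean $\theta$, so $\mathbb E\langle u,X_j\rangle^{2p}\le\theta(2p-1)!!$.

Bernstein's inequality and a $1/4$-net give $\|XX^\top/(\theta n_x)-I\|\le1/20$, except with probability $2\cdot9^{2k}e^{-c\theta n_x}$. Normalizing the rows proves (a).

For (b), let $U$ be an orthonormal basis of the subspace. For unit vectors $u,u'$, the variable $u^\top XUu'$ is conditionally Gaussian with variance at most 1. Two nets give $\|XU\|\le\sqrt{\theta n_x}/5$, except with probability $2\cdot9^{3k}e^{-c\theta n_x}$. The overlap is at most $\|XU\|/s_{\min}(X)<1/4$. $\square$

### 3.1 Guarantees for the moment method

> **Algorithm 1** (the moment step of Sedghi and Anandkumar)
>
> **Input:** samples $(x_i,y_i)$, $i\in[n]$.
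> 1. Form $\widehat M=-\frac1n\sum_iy_ix_i^\top$.
> 2. Compute its top $k$ right singular vectors.
>
> **Output:** the projection $\widehat P$ onto their span.

**Theorem 2.** Under D.1–D.3, for every $\varepsilon>0$,

$$\mathbb P(\|\widehat P-P\|>\varepsilon)\le C\Big(\frac{kn_x}{n\lambda_d\varepsilon^2}+\lambda_d^2+k^{-1/2}\Big).$$

*Proof.* On the events of Theorem 1 and Proposition 4(a), $M$ has rank $k$ and its $k$th singular value is at least $c\sqrt{\lambda_d}$. Wedin's inequality then gives $\|\widehat P-P\|\le C\|\widehat M-M\|/\sqrt{\lambda_d}$. For every network, $\mathbb E\|\widehat M-M\|_F^2\le2kn_x/n$. Apply Markov's inequality. $\square$

**Remark 1 (From the span to the weights).** The $\ell_1$ step of Spielman, Wang and Wright (2012), which Sedghi and Anandkumar use to extract the sparse rows, depends only on the span. Depth plays no further role in it. We do not analyze its stability under noise.

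### 3.2 A matching lower bound

A statistical query algorithm (Kearns, 1998) adaptively chooses functions $\varphi(x,y)\in[-1,1]$. For each one it receives $\mathbb E\varphi$ with an adversarial error of at most $\tau$. This models averaging over about $\tau^{-2}$ samples. Algorithm 1 is of this kind after truncating $x$, which costs a logarithmic factor in $\tau^{-2}$.

**Theorem 3.** Assume D.1–D.3 and let $0<\tau\le1$. Consider an algorithm that is given $W$, makes at most $e^{c\theta n_x}$ queries of tolerance $\tau$, and outputs a $k$-dimensional subspace. There is a valid oracle for which the output has overlap at least $1/4$ with the row span of $A_1$ with probability at most

$$\frac{Ck\lambda_d}{\tau^2}+e^{-c\theta n_x}.$$

*Proof.* We may assume $\tau^2\ge k\lambda_d$. Then $k\lambda_d\le1$ and $\tau\ge e^{-k}$. Below, $\zeta,\zeta',\zeta''$ are independent $\mathcal N(0,I_k)$ vectors.

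*Step 1: a reference law.* Relative to the uniform measure on labels, the density of $y$ given $z$ is $p_z(y)=\prod_i(1+y_ih_{d,i}(z))$. In the corresponding $L^2$ space,

$$K(z,z'):=\langle p_z,p_{z'}\rangle=\prod_{i=1}^{2k}\big(1+h_{d,i}(z)h_{d,i}(z')\big)\le4^k .$$

Under the reference law, $x$ is Gaussian and $y$ is independent of $x$, with density $\bar p=\mathbb E_\zeta p_\zeta$. This law depends on $W$ but not on the first layer.

For a first layer $A$, put $G_A(x,y)=p_{Ax}(y)-\bar p(y)$. The true and reference means of a query differ by $\langle\varphi,G_A\rangle$, where $x$ is Gaussian and $y$ is uniform. We have $\|\varphi\|\le1$ and $\|G_A\|^2\le4^{k+1}$.

*Step 2: smoothing removes the signal.* For $A$ with $\|AA^\top-I\|\le1/8$, define

$$J(A)=\mathbb E_u\big\|\mathbb E_\zeta\,p_{u+\zeta/\sqrt2}-\bar p\big\|^2,\qquad u\sim\mathcal N(0,AA^\top-I/2).$$

We claim that

$$\mathbb E_WJ(A)\le Ck\lambda_d.\tag{9}$$

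The rows of $W_d$ are independent, so $\mathbb E_WK(z,z')=\mathbb E(1+\kappa(S_{d-1}))^{2k}$. Suppose that $S_1\in\mathcal D$, and couple its chain with the one started at $\tilde S_1=(q_1,q_1,0)$.

On the event of Proposition 3, the two states at layer $d-1$ are within $C\lambda_d$ of each other. Both have $|R|\le C(\lambda_d+\eta)\le C/k$. So the gradient of $(1+\kappa)^{2k}$ is at most $Ck$ on the segment between them. The exceptional event contributes at most $4^ke^{-100k}\le\lambda_d$. Thus

$$\mathbb E_WK(z,z')=K_0+O(k\lambda_d),$$

where $K_0$ does not depend on $z,z'$. By Proposition 2, the same estimate holds after averaging over any centered Gaussian pair with covariance between $I/2$ and $2I$.

Now set $z=u+\zeta/\sqrt2$ and $z'=u+\zeta'/\sqrt2$. Expanding the square gives

$$J(A)=\mathbb EK(z,z')-2\,\mathbb EK(z,\zeta'')+\mathbb EK(\zeta,\zeta'').$$

All three pairs satisfy the covariance condition. The terms $K_0$ cancel, which proves (9).

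*Step 3: pairwise correlations.* Suppose that $A,A'$ satisfy Proposition 4(a). The covariance of $(Ax,A'x)$ is then at least $I/2$. So this pair has the law of $(u+\zeta/\sqrt2,\ u'+\zeta'/\sqrt2)$, with $(u,u')$ Gaussian and independent of $(\zeta,\zeta')$. Integrating out $\zeta,\zeta'$ and applying Cauchy–Schwarz gives, for every $W$,

$$|\langle G_A,G_{A'}\rangle|\le\sqrt{J(A)J(A')}.\tag{10}$$

*Step 4: counting.* Fix $W$. Call $A$ *good* if $\|AA^\top-I\|\le1/8$ and $J(A)\le\tau^2/2$. For a query $\varphi$, let $\mathcal A$ be the set of good $A$ with $\langle\varphi,G_A\rangle>\tau$, and let $\pi$ be its prior probability. By (10) and Proposition 4(a),

$$\tau^2\pi^2\le\big\|\mathbb E_A[\mathbf 1_{\mathcal A}G_A]\big\|^2\le\tfrac12\tau^2\pi^2+4^{k+1}e^{-c\theta n_x}.$$

Since $\tau\ge e^{-k}$ and $C_0$ is large, $\pi\le e^{-c'\theta n_x}$. The same holds for $-\varphi$.

Fix the algorithm's random seed and run it against the reference law. The resulting queries and output do not depend on $A_1$. Let the oracle return the reference answer whenever that answer is valid.

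By (9), Markov's inequality and a union bound over the queries, the true run coincides with the reference run except with probability $Ck\lambda_d/\tau^2+e^{-c\theta n_x}$. Proposition 4(b) applies to the reference output. Decreasing $c$ completes the proof. $\square$

**Remark 2 (The phases $\beta\le1$).** Here the obstruction is also statistical. The Kullback–Leibler divergence of a label from uniform is at most $|h_d|^2$, whose mean is $O(k\lambda_d)$. Hence $o(1/(k\lambda_d))$ samples cannot be distinguished from samples with pure noise labels.

### 3.3 The barrier is computational when $\beta>1$

**Theorem 4.** Assume D.1–D.3 and $\beta>1$. Given $W$ and $Ckn_x(d+\log w)$ samples, an exhaustive search finds a $k$-dimensional subspace with overlap at least $1/4$ with the row span of $A_1$. It succeeds with probability at least $1-C(\lambda_d+k^{-1/2})$.

*Proof.* Here $q_d\ge c$. Let $\mathcal O=\{A:\|AA^\top-I\|\le1/8\}$. With the stated probability, $A_1\in\mathcal O$ and the following three facts hold.

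1. All $\|W_l\|\le3\sqrt w$, so $v_d$ is $(3\beta)^d\sqrt w$-Lipschitz in $z$.
2. $\mathbb E_x|v_d(A_1x)|^2\ge q_d/2$. Indeed, $\mathbb E|Q_d-q_d|\le Ck^{-1/2}$, by Propositions 1–3 and the independence of the $2k$ output rows.
3. With $u\sim\mathcal N(0,\Sigma-I/2)$, we have $\mathbb E_u|\mathbb E_\zeta v_d(u+\zeta/\sqrt2)|^2<(q_d/8)^2$. Indeed, the mean of this quantity over $W$ is $\mathbb E\kappa(S_{d-1})$ for the pair $z,z'$ in Step 2 above. By (4) and Proposition 2, that mean is $O(\lambda_d)$.

By the first fact, $\mathcal O$ has a finite subset of logarithmic size $O(kn_x(d+\log w))$ that approximates every function $x\mapsto v_d(Ax)$ to a small constant in $L^2$. Let $\widehat A$ minimize the empirical mean of $|y-h_d(Ax)|^2/(2k)$ over this subset.

The loss lies in $[0,4]$, so Hoeffding's inequality gives $\mathbb E_x|v_d(\widehat Ax)-v_d(A_1x)|^2\le q_d/4$, except with probability $e^{-k}$. With the second fact, this implies

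$$\mathbb E_x\langle v_d(\widehat Ax),v_d(A_1x)\rangle\ge q_d/8.$$

Suppose that the two row spans had overlap less than $1/4$. Then $(A_1x,\widehat Ax)$ would have covariance at least $(\frac78-\frac9{32})I\succeq I/2$. The argument for (10), the bound $|v_d|\le1$ and the third fact would make the last expectation less than $q_d/8$. This is a contradiction. $\square$

## 4 Conclusion

In random tanh networks, the nondegeneracy assumption behind the label–score method holds at large depth, but with a margin of only $\sqrt{\lambda_d}$. Within the statistical query model, the resulting cost $1/\lambda_d$ cannot be lowered by higher moments, by transforming the labels, or by knowing the upper layers. With a polynomial budget, these methods reach logarithmic depth when $\beta\ne1$ and polynomial depth when $\beta=1$.

Our proofs use Gaussian inputs, an odd activation, and upper layers much wider than the first. When all layers have width $k$, the products of weight matrices are themselves badly conditioned, and we do not know whether the first-order moment remains optimal. The exact dependence on $k$ and $n_x$ is also open.
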